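# Optimal control of the Poisson equation with state constraint: universality, non-Borel existence set, classical value

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Poisson equation in a bounded Lipschitz domain $\Omega\subset R^n$, $n\ge2$, with controls taking the values $\pm1$ and pointwise state constraints on a compactum $X\subset\overline\Omega$ with nonempty interior. We construct a compactum $E$ of positive measure such that every nonempty weak\* closed convex subset of the unit ball of $L_\infty(E)$ is the set of restrictions to $E$ of the relaxed controls admissible for some two-sided state constraint. We deduce that the pairs of continuous bounds admitting an ordinary control form a complete analytic, hence non-Borel, set. For a suitable fixed linear cost, the same is true of the one-sided bounds that satisfy Slater's condition and admit an optimal control. For a suitable convex constraint and linear cost, the classical value function is not Borel, although the value in the sense of J. Warga is lower semicontinuous. For $n=1$ both existence sets are Borel.

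**Keywords:** parametric optimal control, elliptic equation, pointwise state constraint, existence without convexity, minimizing sequence, value function, analytic set.

## 1. Introduction

Pontryagin's principle for state-constrained elliptic problems is usually stated for an optimal control that is assumed to exist (see, e.g., Bonnans and Casas, 1995). Sumin (2000), following Warga (1972), built the theory on minimizing approximate solutions (m.a.s.) instead. He treated the state bound $q\in C(X)$ as a parameter and studied the value $\beta(q)$ reached along such sequences. His two examples show that an optimal control may be absent and that the classical value $\beta_0(q)$ may exceed $\beta(q)$.

Such examples do not decide whether the passage to sequences can be avoided. One might still hope to describe the parameters for which an optimal control exists, and to compute $\beta_0$ by some other limit process. For linear equations this hope is reasonable. With finitely many constraints, Lyapunov's theorem gives existence without convexity (Neustadt, 1963, Cellina and Colombo, 1990). For ordinary differential equations there are bang-bang theorems with pointwise constraints (Cerf and Mariconda, 1995). Some multidimensional nonconvex problems also have exact existence criteria (Friesecke, 1994).

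We show that the hope fails for the equation $-\Delta z=u$, $u(x)\in\{-1,1\}$, in every bounded Lipschitz domain of dimension $n\ge2$, whenever $X$ has interior points.

First, pointwise state constraints are universal. On a fixed Cantor set of positive measure they can impose an arbitrary nonempty weak\* closed convex condition on the control (Theorem 4.1).

Second, the existence question has the largest descriptive complexity that its form allows. The pairs $(q_-,q_+)$ between which there is a state with $|\Delta z|=1$ form a complete analytic set (Theorem 5.1). So do the Slater parameters for which a certain fixed linear problem with the constraint $z\le q$ has an optimal control (Theorem 5.2). This problem belongs to the linear-convex class for which Sumin (2000) obtains normality and a Lipschitz value function. Any criterion formed from continuous functionals of $q$ by sequential limits and countable logical operations defines a Borel set. Hence no such criterion is both necessary and sufficient for existence.

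Third, for a fixed problem with the constraint $(z-g)^2\le q$, there is a compact set of parameters on which $\beta$ vanishes and $\beta_0$ is the indicator of a non-Borel set (Theorem 5.3). The cost weights in the last two results, and the function $g$, are produced by our construction.

Finally, the restriction $n\ge2$ is necessary. For $n=1$ we give an explicit Borel criterion for both existence questions (Theorem 6.1).

It has long been known that Lyapunov's theorem fails for infinitely many constraints (see Knowles, 1975). Non-Borel attainment sets were found by Kaufman (1991) for linear functionals on suitably renormed Banach spaces. Becker (1992) surveys non-Borel sets in analysis, and Foreman, Rudolph and Weiss (2011) used complete analyticity to exclude a classification of ergodic transformations. Bolte et al. (2024) prove universality results for value functions of bilevel programs. We know of no earlier result of this type for a fixed linear elliptic equation in which only the state bounds vary.

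Several of our tools come from elsewhere. Reduction from trees is the standard method of descriptive set theory (Kechris, 1995). Repeated Runge approximation, with the control redefined on ever smaller sets, is modelled on the construction of uniquely extremal Beltrami coefficients by Božin et al. (1998). Lemma 3.2 is a simple case of the asymptotics of domains perturbed near a conical point (Maz'ya, Nazarov and Plamenevskij, 2000). Lemma 3.6 uses the Baire category method of Cellina (1980) in the form of Kirchheim (2003).

## 2. Problem statement

Let $\Omega\subset R^n$ be a bounded Lipschitz domain and $X\subset\overline\Omega$ a compactum. We write $|A|$ for the Lebesgue measure of $A$. For $u\in L_\infty(\Omega)$ let $z[u]\in\mathring W_2^1(\Omega)$ solve $-\Delta z=u$. The sets of ordinary and relaxed controls are
$$\mathcal D=\{u:|u|=1\text{ a.e.}\},\qquad \mathcal R=\{u:|u|\le1\text{ a.e.}\}.$$
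The set $\mathcal D$ is complete and separable in Ekeland's metric $|\{u^1\ne u^2\}|$. The set $\mathcal R$ is compact and metrizable in the weak\* topology, and $\mathcal D$ is dense in it. There are $H>0$ and $\alpha\in(0,1)$ such that
$$|z[u](x)-z[u](y)|\le H|x-y|^\alpha,\qquad u\in\mathcal R,\quad x,y\in\overline\Omega \tag{2.1}$$
(Gilbarg and Trudinger, 1983, Ch. 8). Thus $z:\mathcal R\to C(\overline\Omega)$ is continuous.

Given $p\in L_\infty(\Omega)$ and $g\in C(\overline\Omega)$, put $I_0(u)=\int_\Omega pu\,dx$. We consider two families of problems with parameter $q\in C(X)$:
$$I_0(u)\to\inf,\qquad z[u]\le q\ \text{ on }X,\qquad u\in\mathcal D, \tag{$P_q$}$$
$$I_0(u)\to\inf,\qquad (z[u]-g)^2\le q\ \text{ on }X,\qquad u\in\mathcal D. \tag{$P'_q$}$$
In either family $\beta_0(q)$ denotes the infimum, and an optimal control is an admissible $u\in\mathcal D$ attaining it. Warga's value is $\beta(q)=\lim_{\epsilon\downarrow0}\beta_0(q+\epsilon)$. An m.a.s. is a sequence in $\mathcal D$ whose uniform constraint violation tends to zero and whose cost tends to $\beta(q)$. By compactness and density, $\beta(q)$ is the minimum of the same problem over $\mathcal R$, and $\beta$ is lower semicontinuous.

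The Slater parameters of $(P_q)$ form the open convex set
$$\mathcal S=\{q\in C(X):z[-1]<q\text{ on }X\}.$$
On $\mathcal S$ the function $\beta$ is convex and bounded, hence continuous. It equals $\beta_0$ there: mix a relaxed solution with a small multiple of the control $-1$, and approximate the result by ordinary controls.

A subset of a complete separable metric space is *analytic* if it is a projection of a Borel subset of a product of two such spaces. A *tree* is a nonempty set of finite sequences of nonnegative integers that is closed under taking initial segments. The trees form a compact metrizable space $\mathrm{Tr}$ under pointwise convergence of indicators. Let $\mathrm{IF}$ be the set of trees with an infinite branch. This set is complete analytic and, in particular, not Borel (Kechris, 1995, Theorem 27.1). Consequently, an analytic set is *complete analytic* exactly when its preimage under some continuous map defined on $\mathrm{Tr}$ is $\mathrm{IF}$.

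## 3. Auxiliary results

In Sections 3–5 we assume $n\ge2$ and $0\in\Omega$. We denote by $B_r$ the open ball of radius $r$ about $0$.

Fix an open circular cone $K$ with vertex $0$. Take it so narrow that the positive harmonic function in $K$ which vanishes on $\partial K$ and is homogeneous of positive degree has degree at least $3$. A *bundle* is a union $\Gamma\subset K$ of finitely many congruent open circular cones with vertex $0$ whose closures meet only at $0$. The cone $K$ itself is a bundle.

The Dirichlet eigenfunctions of the spherical section of $\Gamma$ give homogeneous harmonic functions $P_i$ in $\Gamma$, of degrees $3\le\mu_1\le\mu_2\le\dots$. A bounded harmonic function $w$ in $\Gamma\cap B_\rho$ that vanishes on $\partial\Gamma$ has an expansion $\sum a_i(w)P_i$, and
$$|a_i(w)|\le C\sup|w|,\qquad \Big|w-\sum_{i\le M}a_i(w)P_i\Big|\le C|x|^{\mu_{M+1}}\sup|w|\quad\text{in }\Gamma\cap B_{\rho/2}. \tag{3.1}$$
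If $\Gamma$ has $m$ components, then $\mu_1=\dots=\mu_m<\mu_{m+1}$. For $j\le m$ we take $P_j$ positive on the $j$th component and zero on the others. The *leading coefficients* $a_1,\dots,a_m$ are then positive functionals.

Consider connected open sets $V\subset K$ that have $C^\infty$ boundary away from $0$ and coincide near $0$ with a bundle, called the *inner bundle*. Such a set is a *chamber* if $\overline V\subset\Omega$. It is a *model* if outside $B_1$ it coincides with a bundle, called the *outer bundle*.

We write $G_V$ for both the Green function and the Green operator of $-\Delta$ in $V$. Green potentials are zero outside $V$ unless another extension is specified. Since $G_V\le G_K$, potentials of compactly supported sources tend to zero at infinity. By scaling, for fixed $R>1$,
$$|G_Vf|\le Cr^2\min(1,|x|/r)^3\|f\|_\infty\quad\text{if }\operatorname{supp}f\subset\{r/R\le|x|\le Rr\}. \tag{3.2}$$

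**LEMMA 3.1** *Let $V$ be a chamber, $Z\subset V$ a finite union of disjoint closed balls and cubes, and $\phi$ a locally constant function on $Z$. Then $\phi$ is a uniform limit on $Z$ of linear combinations of the functions $y\mapsto a_i(G_V(\cdot,y))$.*

*Proof.* Let a measure $\nu$ on $Z$ annihilate these functions. Then $G_V\nu$ vanishes near the vertex, and so on the connected set $V\setminus Z$. Extend $\phi$ to a function in $C_0^\infty(V)$ that is locally constant near $Z$. We get $\int\phi\,d\nu=-\int(G_V\nu)\Delta\phi\,dx=0$. The Hahn–Banach theorem gives the assertion. ■

Let $V$ be a chamber with inner bundle $\Gamma$, and $D$ a model with outer bundle $\Gamma$. For small $r$ define the chamber
$$V^r=(V\setminus\overline B_r)\cup(rD\cap B_{2r}).$$
Fix a smooth function $\zeta$ equal to $0$ near $\overline B_1$ and to $1$ outside $B_2$. Put $\Lambda v=2\nabla\zeta\cdot\nabla v+v\Delta\zeta$ and
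$$\widehat P_i=\zeta P_i+G_D\Lambda P_i .$$
These functions are harmonic in $D$ and vanish on $\partial D$. They are linearly independent, because $\widehat P_i-P_i\to0$ at infinity.

**LEMMA 3.2** *Let $Z\subset V$ be compact and $M\ge1$. The following hold as $r\to0$, uniformly over measures $f$ on $Z$ of norm at most one.*

*(a) $|G_{V^r}f-G_Vf|\le Cr^3$ in $V\setminus B_{2r}$.*

*(b) There are numbers $a_i^r(f)\to a_i(G_Vf)$ such that, uniformly on bounded subsets of $D$,*
$$(G_{V^r}f)(rx)=\sum_{i\le M}a_i^r(f)\,r^{\mu_i}\widehat P_i(x)+O(r^{\mu_{M+1}}).$$

*(c) For each measure $\sigma$ with compact support in $D$, we have $G_{V^r/r}\sigma-G_D\sigma\to0$ uniformly on bounded subsets of $D$.*

*Proof.* Put $w=G_Vf$, $\zeta_r=\zeta(\cdot/r)$ and $k_r=2\nabla\zeta_r\cdot\nabla w+w\Delta\zeta_r$. Uniqueness for the Dirichlet problem gives
$$G_{V^r}f=\zeta_rw+G_{V^r}k_r. \tag{3.3}$$
Near $0$ we have $|D^jw|\le C_j|x|^{3-j}$ by (3.1) and Schauder estimates. Thus $|k_r|\le Cr$, and (3.2) proves (a).

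Choose $\rho$ with $V\cap B_\rho=\Gamma\cap B_\rho$ and $Z\cap B_\rho=\emptyset$. Take $\chi\in C_0^\infty(B_{\rho/2})$ equal to $1$ on $B_{\rho/4}$. The functions $f^r=-\Delta(\chi G_{V^r}f)$, computed in $V^r$, are supported in a fixed annulus. By (a) and boundary gradient estimates they converge uniformly to $f^0=-\Delta(\chi w)$. Moreover,
$$\chi G_{V^r}f=G_{rD}f^r,\qquad \chi w=G_\Gamma f^0.$$
Put $v^r=G_\Gamma f^r$ and $a_i^r(f)=a_i(v^r)$. Then $a_i^r(f)\to a_i(w)$. Formula (3.3), applied to the pair $\Gamma$, $rD$, gives
$$(G_{V^r}f)(r\,\cdot)=\zeta\,v^r(r\,\cdot)+G_D\Lambda\big(v^r(r\,\cdot)\big)\quad\text{in }D\cap B_{\rho/(4r)}.$$
Inserting (3.1) for $v^r$ proves (b).

The difference in (c) is harmonic in $D\cap B_{\rho/r}$ and zero on $\partial D$. On $\partial B_{\rho/r}$ it is bounded by $2G_K|\sigma|$, which tends to zero. The maximum principle proves (c). ■

We shall have to continue Green potentials beyond a chamber by means of a small control. A *field* is a function $w\in W_2^2(\Omega)$ with compact support and bounded Laplacian which, in some punctured ball about $0$, is of class $C^2$ and satisfies $|D^jw|\le C|x|^{3-j}$ for $j\le2$. In particular, $w=z[-\Delta w]$. A family of fields is *uniform* if the ball, the constant and the bound for the Laplacian can be chosen common to all its members.

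**LEMMA 3.3** *Let $w$ run through a uniform family of fields such that $w=G_Vf$ in $V$, with $f$ supported in $Z$. Let $\psi$ and $\sigma$ run through bounded subsets of fixed finite-dimensional subspaces of $C_0^\infty(V)$ and $C_0^\infty(D)$, respectively, and let $\mu\ge3$. For each small $r$, the functions*
$$G_{V^r}\big(f+\psi+r^{\mu-2}\sigma(\cdot/r)\big)$$
*extend from $V^r$ to a uniform family of fields $w'$. With $C$ independent of $r$,*
$$\|\Delta w'\|_{L_\infty(\Omega\setminus V^r)}\le\|\Delta w\|_{L_\infty(\Omega\setminus V)}+C(r+\|\psi\|_\infty).$$

*Proof.* By (3.3) the function equals $\zeta_rw+v$, where $v=G_{V^r}(k_r+\psi+r^{\mu-2}\sigma(\cdot/r))$. After each dyadic annulus is rescaled to unit size, the parts of $\partial V^r$ in these annuli are smooth uniformly in the annulus and in $r$. Hence (3.2) and Schauder estimates give
$$|D^jv|\le C|x|^{-j}\big(\min(r,|x|)^3+\|\psi\|_\infty|x|^3\big),\qquad j\le2.$$
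Extend $v$ in the class $C^2$ on each annulus. Join the extensions by a dyadic partition of unity and cut off near $\partial\Omega$. The resulting function $\widetilde v$ obeys the same bound with a larger $C$. Take $w'=\zeta_rw+\widetilde v$, and note that $|\Delta(\zeta_rw)|\le Cr$ in $B_{2r}$. ■

The next lemma converts coefficients of different degrees into coefficients of one degree.

**LEMMA 3.4** *For each $M$ there is a model $D$ whose outer bundle is $K$, whose inner bundle has $M$ components, and for which the matrix $\big(a_j(\widehat P_i)\big)_{i,j\le M}$ is invertible. Here the $P_i$ belong to $K$, and the $a_j$ are the leading coefficients of the inner bundle.*

*Proof.* Round the edge of $K\setminus\overline B_{1/2}$ to obtain a smooth subdomain $D_0$. We require that $D_0$ equal $K$ outside $B_1$ and that its boundary contain an open piece $S$ of $K\cap\partial B_{1/2}$. Define $\widehat P_i^0$ in $D_0$ by the formula above. Their normal derivatives on $S$ are linearly independent, by uniqueness for the Cauchy problem. Choose $b_1,\dots,b_M\in S$ with
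$$\det\big(\partial_\nu\widehat P_i^0(b_j)\big)\ne0.$$

Attach to $D_0$ the parts in $\overline B_{1/2}$ of the cones of aperture $\delta$ about the rays through the $b_j$. Smooth the junctions by enlarging the set within distance $O(\delta)$ of these points. This gives models $D_\delta$ and functions $\widehat P_i^\delta$.

The differences $\widehat P_i^\delta-\widehat P_i^0$ are harmonic and uniformly bounded in $D_0$. They vanish at infinity, and on $\partial D_0$ outside $O(\delta)$-neighborhoods of the $b_j$. So they tend to zero in $C^1$ on compact subsets of $\overline D_0\setminus\{b_1,\dots,b_M\}$.

The functions $\widehat P_1^\delta$ and $\widehat P_1^0$ are positive by the maximum principle. For $\delta\ll\rho\ll1$, the surface $D_0\cap\{|x-b_j|=\rho\}$ cuts off a bounded part of $D_\delta$ containing the $j$th thin cone. By the maximum principle in this part and positivity of $a_j$, the ratio $a_j(\widehat P_i^\delta)/a_j(\widehat P_1^\delta)$ lies between the infimum and the supremum of $\widehat P_i^\delta/\widehat P_1^\delta$ on that surface. Let $\delta\to0$ and then $\rho\to0$. Using Hopf's lemma, we obtain
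$$\lim_{\delta\to0}\frac{a_j(\widehat P_i^\delta)}{a_j(\widehat P_1^\delta)}=\frac{\partial_\nu\widehat P_i^0(b_j)}{\partial_\nu\widehat P_1^0(b_j)}.$$
Thus $D_\delta$ has the required property for small $\delta$. ■

**LEMMA 3.5** *Let $D$ be a model and $\gamma\in R^M$. There is a measure $\lambda$ with finite support $Y\subset D$ whose moments $\int\widehat P_j\,d\lambda$, $j\le M$, are arbitrarily close to $\gamma_j$, and which has the following properties. The function $\eta=G_D\lambda$ takes both signs, and the vectors*
$$G_D(\cdot,y)|_Y,\qquad y\in D\setminus Y,\quad\eta(y)=0,$$
*span the hyperplane $\{h\in R^Y:\int h\,d\lambda=0\}$.*

*Proof.* By linear independence there is a finitely supported $\lambda^0\ne0$ with moments $\gamma_j$. Choose $x_*$ outside its support with $G_D\lambda^0(x_*)\ne0$. Put $\lambda=\lambda^0+t\delta_{x_*}$, where $t$ is small and has the sign opposite to $G_D\lambda^0(x_*)$. Then $\eta$ takes both signs. The component $N$ of $\{t\eta>0\}$ containing $x_*$ lies in a small ball about $x_*$, and $\eta=0$ on $\partial N$.

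The listed vectors belong to the hyperplane. Suppose a measure $\lambda'$ on $Y$ annihilates them. After subtracting a multiple of $\lambda$, we may assume that $\lambda'$ has no mass at $x_*$. Then $G_D\lambda'$ is harmonic in $N$ and zero on $\partial N$. It therefore vanishes in $N$, and so in the connected set $D\setminus Y$. Hence $\lambda'=0$. ■

**LEMMA 3.6** *Let $B$ be a ball with $\overline B\subset\Omega$, and let $u\in\mathcal R$ satisfy $\|u\|_{L_\infty(B)}<1$. There is $v\in\mathcal R$ such that $|v|=1$ a.e. in $B$, while $v=u$ and $z[v]=z[u]$ outside $B$.*

*Proof.* Let $\mathcal A$ consist of the controls $v$ with $\|v\|_{L_\infty(B)}<1$ and with $v=u$, $z[v]=z[u]$ outside $B$. The $L_2$ norm is lower semicontinuous on the weak\* closure $\overline{\mathcal A}$, so it has a point of continuity $v$. Every sequence in $\overline{\mathcal A}$ that converges weakly to $v$ therefore converges strongly.

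Take $v_j\in\mathcal A$ converging to $v$, a ball $B'$ with closure in $B$, and $\chi\in C_0^\infty(B)$ equal to $1$ on $B'$. Put
$$h_{j,N}=\tfrac12(1-|v_j|)\,1_{B'}\sin Nx_1 .$$
As $N\to\infty$, we have $z[h_{j,N}]\to0$ in $C^1(\overline B)$. Consequently,
$$v_j-\Delta(\chi z[h_{j,N}])=v_j+h_{j,N}+o(1)\quad\text{in }L_\infty,$$
and this control belongs to $\mathcal A$ for large $N$. Choose $N=N_j$ so large that the remainders tend to zero, the new controls converge weakly to $v$, and $\|h_{j,N_j}\|_2^2\ge\frac1{10}\int_{B'}(1-|v_j|)^2dx$. Strong convergence gives $|v|=1$ a.e. on $B'$, and $B'$ was arbitrary. ■

## 4. Universality of pointwise state constraints

For a compactum $E$, let $\mathcal R_E$ be the unit ball of $L_\infty(E)$, and write $\langle\phi,c\rangle=\int_E\phi c\,dx$. Let $\mathfrak C$ be the family of nonempty weak\* closed convex subsets of $\mathcal R_E$. Convergence in $\mathfrak C$ means convergence of $\min_{c\in\mathcal C}\langle\phi,c\rangle$ for each $\phi\in L_1(E)$.

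**THEOREM 4.1** *Let $n\ge2$. In any ball contained in $\Omega$ there are compacta $E$ and $\Sigma$, with $|E|>0$ and $|\Sigma|=0$, for which there exist a state $g=z[\overline u]$, $\overline u\in\mathcal R$, and a continuous map $\mathfrak C\ni\mathcal C\mapsto q_{\mathcal C}\in C(\Sigma)$ with the following properties.*

*(a) If $u\in\mathcal R$ and $z[u]=q_{\mathcal C}$ on $\Sigma$, then $u|_E\in\mathcal C$. When $0\in\mathcal C$, it suffices that $|z[u]-g|\le|q_{\mathcal C}-g|$ on $\Sigma$.*

*(b) Every $c\in\mathcal C$ is the restriction of some $u\in\mathcal R$ such that $z[u]=q_{\mathcal C}$ on $\Sigma$ and $|u|=1$ a.e. in $\Omega\setminus E$.*

We shall impose the inequalities $\langle\phi,c\rangle\ge\tau$ that define $\mathcal C$ one at a time. Prescribing the state on the boundary of a chamber and at finitely many interior points fixes an integral $\int\eta u$, where $\eta$ can be made close to $\phi$ on $E$. If the reference control $\overline u$ is nearly $\operatorname{sgn}\eta$ outside $E$, this yields the desired inequality.

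The difficulty is to keep the point conditions from imposing anything else. We meet them with sources placed on the zero set of $\eta$, where a departure from $\operatorname{sgn}\eta$ costs almost nothing. These sources respect the control bound only if the variation of the state near the points is extremely small. A bundle of congruent thin cones makes it small without destroying the information about $c$.

Place the origin at the center of the given ball. Choose a chamber $V_0$ with inner bundle $K$ and closure in that ball. Choose a closed cube $Q$ and a closed ball $A^*$, disjoint and contained in $V_0$. Let $E\subset Q$ be a product Cantor set of small positive measure. It is the intersection of successive generations of finitely many disjoint closed cubes whose diameters tend to zero.

Fix a sequence $\phi_k$ that is dense in the unit ball of $L_1(E)$, each term being constant on the cubes of some generation. Put
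$$\Pi=\{(c,\tau):c\in\mathcal R_E,\ \ -1\le\tau_k\le\langle\phi_k,c\rangle\ \text{ for all }k\ge1\}.$$

**DEFINITION 4.1** A *configuration of order $k$* consists of the following objects.

(i) A chamber $V_k\supset Q\cup A^*$ with inner bundle $K$, and nonzero measures $\lambda_1,\dots,\lambda_k$ with disjoint finite supports $Y_j\subset V_k$. For $y\in Y_j$ we put $\kappa_j(y)=\operatorname{sgn}\lambda_j(\{y\})/\|\lambda_j\|$, so that $\int\kappa_j\,d\lambda_j=1$.

(ii) Finitely many disjoint closed balls in $V_k\setminus Q$. One of them, called a *guard ball*, is centered at each point of $Y_1\cup\dots\cup Y_k$. The others are called *active* and include $A^*$. We denote by $F_k$ the part of $V_k$ outside $E$ and all the balls.

(iii) A control $\overline u_k\in\mathcal R$ that vanishes on $E\cup A^*\cup(\Omega\setminus V_k)$ and equals $-1$ on the guard balls. On an open subset of full measure in $F_k$ it is locally constant with values $\pm1$.

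(iv) A uniform family of fields $w=w_k(c,\tau)$, $(c,\tau)\in\Pi$, such that $w=0$ on $\partial V_k$ and $w=\tau_j\kappa_j$ on $Y_j$ for $j\le k$. The function $f=-\Delta w$ equals $c$ on $E$ and vanishes on $F_k$ and on the guard balls. Moreover,
$$|f|\le\tfrac12-2^{-k-2}\ \text{ on }A^*\cup(\Omega\setminus V_k),\qquad|\overline u_k+f|\le1-m_A\ \text{ on }A \tag{4.1}$$
for each active ball $A\ne A^*$, where $m_A>0$ does not depend on $(c,\tau)$.

A configuration of order $0$ exists if $|E|$ is small. Take $A^*$ as the only ball and $\overline u_0=1$ on $F_0$. Outside a fixed small neighborhood of $Q$ we have $|D^jG_{V_0}c|\le C|E|\,|x|^{3-j}$. The extension used in Lemma 3.3 then gives (iv).

**LEMMA 4.1** *Given a configuration of order $k$ and $\delta,\rho>0$, there is a configuration of order $k+1$ with the following properties. It retains the old measures and balls, the values of $\overline u_k$ on these balls, and the numbers $m_A$. The chamber changes only in $B_\rho$, all new balls lie in $B_\rho$, and $|\{\overline u_{k+1}\ne\overline u_k\}|\le\delta$. Finally, $\eta_{k+1}=G_{V_{k+1}}\lambda_{k+1}$ satisfies*
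$$\int_E|\eta_{k+1}-\phi_{k+1}|\,dx+\int_{\Omega\setminus E}\big(|\eta_{k+1}|-\eta_{k+1}\overline u_{k+1}\big)\,dx\le\delta. \tag{4.2}$$

*Proof.* Choose $\epsilon\in(0,1)$ such that $\epsilon_1=2\epsilon|\Omega|\le\delta/15$. All limits below are uniform in $(c,\tau)\in\Pi$.

*Step 1: approximation.* Cover $E$ by the cubes of a generation on which $\phi_{k+1}$ is constant and whose union exceeds $E$ in measure by less than $\delta/4$. In the rest of $F_k$ choose finitely many disjoint closed cubes on each of which $\overline u_k$ is constant, so that their union $Z'$ satisfies $|F_k\setminus Z'|<\delta/2$.

Let $Z$ be the union of all these cubes and all the old balls. Define $\phi=\phi_{k+1}$ on the cubes covering $E$, $\phi=0$ on the active balls, and $\phi=\overline u_k$ on $Z'$ and on the guard balls. Decrease $\rho$ so that $|B_\rho|<\delta/2$ and $B_\rho$ misses $Z\cup Q$.

By Lemma 3.1, a combination of the functions $a_i(G_{V_k}(\cdot,y))$, $i\le M$, differs from $\phi(y)$ by less than $\epsilon$ on $Z$. Increasing $M$, we may assume $\mu_M<\mu_{M+1}$.

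*Step 2: passage to one degree.* Form $\widetilde V=V_k^r$ with the model of Lemma 3.4. Apply the $M$ leading functionals of its inner bundle to the expansion in Lemma 3.2(b), with $f=\delta_y$, and invert the matrix. This expresses each $a_i^r(\delta_y)$, $i\le M$, as a linear combination of the leading coefficients of $G_{\widetilde V}(\cdot,y)$, with error $O(r^{\mu_{M+1}-\mu_i})$. Thus for every small $r$ there is $\gamma\in R^M$ with
$$\max_{y\in Z}\Big|\sum_{j\le M}\gamma_ja_j\big(G_{\widetilde V}(\cdot,y)\big)-\phi(y)\Big|<\epsilon. \tag{4.3}$$
In (4.3) and below, $a_j$ and $P_j$ refer to the inner bundle $\Gamma$ of $\widetilde V$. We denote by $\mu\ge3$ the common degree of $P_1,\dots,P_M$.

Put $Y=Y_1\cup\dots\cup Y_k$. The map $\psi\mapsto G_{V_k}\psi|_Y$ takes $C_0^\infty(\operatorname{int}A^*)$ onto $R^Y$, since the potential of a nonzero measure on $Y$ cannot vanish in $A^*$. Fix a subspace $\Psi$ on which this map is bijective. By Lemma 3.2(a) it remains bijective, with uniformly bounded inverse, when $V_k$ is replaced by $V_k^r$.

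For each old field, keep its source in $V_k$, which is supported in $Z$, and solve the Dirichlet problem in $\widetilde V$. The values on $Y$ change by $O(r^3)$. Restore them by adding a source $\psi\in\Psi$ of size $O(r^3)$, and extend the result by Lemma 3.3. Fix $r$ so small that the chamber changes only in $B_\rho$ and the first bound in (4.1) increases by at most $2^{-k-4}$. We again denote the resulting fields by $w$, and their sources in $\widetilde V$ by $f$.

*Step 3: the point conditions in a model.* Let $D'$ be the model obtained from $\Gamma\cup(K\cap B_{1/2})$ by rounding the edges. Its outer bundle is $\Gamma$ and its inner bundle is $K$. Apply Lemma 3.5 to obtain $\lambda'$, $Y'$ and $\eta'=G_{D'}\lambda'$. Since (4.3) is strict, we may assume that it holds with $\gamma_j=\int\widehat P_j\,d\lambda'$. As $|f|\le2$ and $\phi=0$ on the active balls, (4.3) implies
$$\Big|\sum_{j\le M}\gamma_ja_j(w)-\langle\phi_{k+1},c\rangle\Big|\le\epsilon_1. \tag{4.4}$$

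Choose $y_0,\dots,y_L\in D'\setminus Y'$ such that $\eta'(y_0)>0$, $\eta'(y_l)=0$ for $l\ge1$, and the vectors $G_{D'}(\cdot,y_l)|_{Y'}$ form a basis of $R^{Y'}$. Put $\kappa'=\operatorname{sgn}\lambda'/\|\lambda'\|$. The equations
$$\sum_{j\le M}a_j(w)\widehat P_j+\sum_{l=0}^Lt_lG_{D'}(\cdot,y_l)=\tau_{k+1}\kappa'\quad\text{on }Y' \tag{4.5}$$
determine numbers $t_l$ that are bounded on $\Pi$. Integrate (4.5) against $\lambda'$. By (4.4) and the definition of $\Pi$,
$$t_0\,\eta'(y_0)=\tau_{k+1}-\sum_{j\le M}\gamma_ja_j(w)\le\epsilon_1 .$$

Set $T_0=2\epsilon_1/\eta'(y_0)$, and $T_l=1+\sup_\Pi|t_l|$ for $l\ge1$. Choose disjoint closed balls $B^l\subset D'\setminus Y'$ centered at the $y_l$, so small that $\eta'>0$ on $B^0$ and
$$\sum_{l=0}^LT_l\max_{B^l}|\eta'|<3\epsilon_1. \tag{4.6}$$
Take $\sigma_l\in C_0^\infty(\operatorname{int}B^l)$, radial about $y_l$, with integral $1$ and $0\le\sigma_l\le2/|B^l|$. The mean value property gives $G_{D'}\sigma_l=G_{D'}(\cdot,y_l)$ on $Y'$.

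*Step 4: the new fields.* For small $s$ form $V_{k+1}=\widetilde V^s$ with the model $D'$. Put $Y_{k+1}=sY'$ and $\lambda_{k+1}(\{sy\})=s^{-\mu}\lambda'(\{y\})$. Then $\kappa_{k+1}(sy)=s^\mu\kappa'(y)$. We seek the new field in $V_{k+1}$ in the form
$$G_{V_{k+1}}\Big(f+\psi^s+s^{\mu-2}\sum_lt_l^s\sigma_l(\cdot/s)\Big),\qquad\psi^s\in\Psi.$$
The conditions on $Y$, together with the conditions on $Y_{k+1}$ divided by $s^\mu$, form a square linear system for $(\psi^s,t^s)$.

By Lemma 3.2 and (3.2), the matrix and the right-hand side of this system converge as $s\to0$. The limiting equations on $Y$ are $G_{\widetilde V}\psi|_Y=0$, and they force $\psi=0$. The remaining limiting equations are then (4.5). The limiting matrix is therefore invertible. So the system is solvable for small $s$, with $\psi^s\to0$ and $t^s\to t$. In particular,
$$t_0^s\le T_0,\qquad |t_l^s|\le T_l\quad(l\ge1),$$
and $t_0^s$ is bounded below. Lemma 3.3 extends the solutions to a uniform family of fields. For small $s$ the first bound in (4.1) increases by at most a further $2^{-k-4}$, so it holds with $k+1$ in place of $k$.

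Lemma 3.2(b), (4.3) and Lemma 3.2(c) also give, for small $s$,
$$|\eta_{k+1}-\phi|<\epsilon\ \text{ on }Z,\qquad\eta_{k+1}(sx)=s^{2-n-\mu}\big(\eta'(x)+o(1)\big)\ \text{ on }\bigcup_lB^l. \tag{4.7}$$

*Step 5: the new reference control.* Declare the balls $sB^l$ active, and put on them
$$\overline u_{k+1}=(1-\theta_l)\operatorname{sgn}\eta_{k+1},\qquad\theta_l=4s^{\mu-2}T_l/|B^l|.$$
For $l\ge1$ the new source on $sB^l$ has modulus at most $\theta_l/2$. On $sB^0$ we have $\eta_{k+1}>0$, and the source lies between $-O(s^{\mu-2})$ and $\theta_0/2$. Hence the second bound in (4.1) holds for small $s$, with $m_{sB^l}=\theta_l/2$. By (4.6) and (4.7), these balls contribute at most $12\epsilon_1$ to (4.2) when $s$ is small. Fix such an $s$, small enough that all changes of the chamber and all new balls and points lie in $B_\rho$.

Choose the new guard balls so small that they lie in $B_\rho$, miss the other balls, and contribute at most $\epsilon_1$ to (4.2). This is possible because $\eta_{k+1}$ is integrable. On $F_{k+1}$ put $\overline u_{k+1}=\operatorname{sgn}\eta_{k+1}$. The zero set of the nonzero harmonic function $\eta_{k+1}$ is a null set, so (iii) holds.

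The set $F_{k+1}$ contributes nothing to (4.2). Neither do the old guard balls, since $\eta_{k+1}<0$ on them. By (4.7), the set $E$ and the old active balls together contribute at most $2\epsilon_1$. This proves (4.2). Finally, (4.7) gives $\overline u_{k+1}=\overline u_k$ on $Z'$. Thus the reference control changes only in $B_\rho\cup(F_k\setminus Z')$, a set of measure less than $\delta$. ■

*Proof of Theorem 4.1.* Apply Lemma 4.1 repeatedly, choosing $\delta$ and $\rho$ at each step after the preceding configuration is known. We can arrange the following.

- The left side of (4.2) for $\eta_k$ is at most $1/k$.
- The controls $\overline u_k$ converge in Ekeland's metric to some $\overline u\in\mathcal R$, and $\int_\Omega|\eta_k|\,|\overline u-\overline u_k|\,dx\le1/k$.
- After step $k$ the chamber changes only in a ball $B_{\rho_k}$ that misses $Q$ and all balls constructed so far. Here $\rho_k\downarrow0$ and $2H\rho_k^\alpha\|\lambda_k\|\le1/k$.

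The chambers stabilize outside each neighborhood of $0$. Let $V_\infty$ be the limiting open set. Put
$$\Sigma=\partial V_\infty\cup\bigcup_kY_k,\qquad g=z[\overline u],\qquad\tau_k(\mathcal C)=\min_{c\in\mathcal C}\langle\phi_k,c\rangle,$$
$$q_{\mathcal C}=g\ \text{ on }\partial V_\infty,\qquad q_{\mathcal C}=g+\tau_k(\mathcal C)\kappa_k\ \text{ on }Y_k.$$
The set $\Sigma$ is compact. It consists of the origin, a smooth hypersurface, and isolated points accumulating at the origin.

To prove (a), put $w=z[u]-g$. Under either hypothesis, $w=0$ on $\partial V_\infty$ and $\int w\,d\lambda_k\ge\tau_k(\mathcal C)$. For the second hypothesis this uses $\tau_k(\mathcal C)\le0$.

Since $w(0)=0$, inequality (2.1) gives $|w|\le2H\rho_k^\alpha$ on $\partial V_k$. By the maximum principle the same bound holds for $w-G_{V_k}(u-\overline u)$ in $V_k$. Integrating against $\lambda_k$, we obtain
$$\int_\Omega\eta_k(u-\overline u)\,dx\ge\tau_k(\mathcal C)-1/k.$$
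On $E$ we have $\overline u=0$. Outside $E$ we have $\eta_k(u-\overline u)\le|\eta_k|-\eta_k\overline u$. Therefore
$$\langle\phi_k,u|_E\rangle\ge\tau_k(\mathcal C)-3/k.$$
Every tail of the sequence $\phi_k$ is dense in the unit ball of $L_1(E)$. The separation theorem now gives $u|_E\in\mathcal C$.

To prove (b), take $c\in\mathcal C$. Then $(c,\tau(\mathcal C))\in\Pi$. Let $f$ be a weak\* cluster point of the functions $-\Delta w_k(c,\tau(\mathcal C))$, and put $u=\overline u+f$. The corresponding fields converge uniformly along a subsequence, so $z[u]=q_{\mathcal C}$ on $\Sigma$. Also $u=c$ on $E$.

Let $O$ be the union of $\Omega\setminus\overline V_\infty$ and the interiors of all active balls. This open set misses $E\cup\Sigma$. Outside $E\cup O$ we have $u=\overline u=\pm1$ a.e. By (4.1), $\|u\|_{L_\infty(B)}<1$ for every closed ball $B\subset O$. Cover $O$, up to a null set, by countably many disjoint closed balls contained in it, and apply Lemma 3.6 in each. The resulting control has modulus one a.e. outside $E$, and its state is unchanged outside $O$. This proves (b).

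In particular, each $q_{\mathcal C}$ is the trace of a state, so these functions are equicontinuous. Each value $q_{\mathcal C}(x)$ depends continuously on $\mathcal C$. Hence $\mathcal C\mapsto q_{\mathcal C}$ is continuous into $C(\Sigma)$. ■

**REMARK 4.1** The control constructed in (b) equals $-1$ on every guard ball.

## 5. Existence sets and the classical value

In this section $n\ge2$ and $X$ has nonempty interior. We apply Theorem 4.1 in a ball contained in $X\cap\Omega$.

Partition $E$ into sets $E_1,E_2,\dots$ of positive measure. For each sequence $s$ of length $|s|=i\ge1$, choose a function $r_s$ that equals $\pm1$ on $E_i$ and zero elsewhere. Choose these functions mutually orthogonal, as is possible by a Rademacher construction on each $E_i$. Let $s|i$ denote the initial segment of length $i$, and put
$$c_s=\sum_{i=1}^{|s|}r_{s|i},\qquad\mathcal C_T=\overline{\operatorname{conv}}\{c_s:s\in T\},\qquad T\in\mathrm{Tr}.$$
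The closure is taken in the weak\* topology. The empty sequence gives $0\in\mathcal C_T$.

**LEMMA 5.1** *The map $T\mapsto\mathcal C_T$ is continuous. The elements of $\mathcal C_T$ with modulus one a.e. are exactly the functions $\sum_{i\ge1}r_{b|i}$, where $b$ is an infinite branch of $T$.*

*Proof.* Fix $\phi\in L_1(E)$ and $\epsilon>0$. Choose $I$ with $\sum_{i>I}\int_{E_i}|\phi|\,dx<\epsilon$. Since the $r_t$ are bounded and orthogonal, only finitely many $t$ with $|t|\le I$ satisfy $|\langle\phi,r_t\rangle|\ge\epsilon/I$. Let $T^0$ be a finite tree containing them. If $s'$ is the longest initial segment of $s$ in $T^0$, then $|\langle\phi,c_s-c_{s'}\rangle|<2\epsilon$. Thus $T\cap T^0$ determines $\min_{\mathcal C_T}\langle\phi,\cdot\rangle$ to within $2\epsilon$. This proves continuity.

An infinite branch $b$ gives the element $\lim_ic_{b|i}$ of $\mathcal C_T$. Conversely, for $c\in\mathcal C_T$ and nonempty $t$, put $x_t=\langle r_t,c\rangle/|E_{|t|}|$. The following properties hold for the generators and survive convex combinations and weak\* limits:
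$$c|_{E_i}=\sum_{|t|=i}x_tr_t,\qquad x_t\ge0,\qquad\sum_{|t|=i}x_t\le1,$$
$$x_t=0\ \text{ for }t\notin T,\qquad x_t\le x_{t|i}\ \text{ for }1\le i\le|t|.$$
If $|c|=1$ a.e., then $\sum_{|t|=i}x_t^2=1$. So for each $i$ exactly one sequence $t^i$ of length $i$ has $x_{t^i}=1$, and the other coefficients vanish. The last two properties show that the $t^i$ form a branch of $T$. ■

Write $q_T=q_{\mathcal C_T}$. To pass from $\Sigma$ to $X$, put
$$q_T^+(x)=\min_{y\in\Sigma}\big(q_T(y)+H|x-y|^\alpha\big),\qquad q_T^-(x)=\max_{y\in\Sigma}\big(q_T(y)-H|x-y|^\alpha\big).$$
These functions depend continuously on $T$. By (2.1), a state satisfies $z\le q_T^+$ on $X$ if and only if $z\le q_T$ on $\Sigma$. The analogous statement holds for $q_T^-$.

**THEOREM 5.1** *Let $n\ge2$ and let $X$ have nonempty interior. The set*
$$\{(q_-,q_+)\in C(X)^2:\ q_-\le z[u]\le q_+\text{ on }X\text{ for some }u\in\mathcal D\}$$
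*is complete analytic.*

*Proof.* It is the projection of a closed subset of $C(X)^2\times\mathcal D$. The pair $(q_T^-,q_T^+)$ belongs to it exactly when $z[u]=q_T$ on $\Sigma$ for some $u\in\mathcal D$. By Theorem 4.1 and Lemma 5.1, this happens exactly when $T\in\mathrm{IF}$. ■

The bounds just used coincide on $\Sigma$. We next let the cost enforce this equality, which restores Slater's condition.

**THEOREM 5.2** *Let $n\ge2$ and let $X$ have nonempty interior. There is $p\in C(\overline\Omega)$ such that the set*
$$\{q\in\mathcal S:\ \text{Problem }(P_q)\text{ has an optimal control}\}$$
*is complete analytic.*

*Proof.* For any $p$ this set is the projection of the Borel set of pairs $(q,u)\in\mathcal S\times\mathcal D$ with $z[u]\le q$ on $X$ and $I_0(u)=\beta(q)$. So it is analytic.

Take a sequence of positive measures $\nu_j$ consisting of the unit masses at the isolated points of $\Sigma$ and the surface measures on compact smooth pieces covering $\partial V_\infty\setminus\{0\}$. Put $\Phi_j=G_\Omega\nu_j$. For a surface measure let $\widetilde\Phi_j=\Phi_j$. For a point mass let $\widetilde\Phi_j=\min(\Phi_j,N_j)$, with $N_j$ so large that the truncation occurs inside the corresponding guard ball. All the $\widetilde\Phi_j$ are continuous on $\overline\Omega$.

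Choose $\epsilon_j>0$ so small that the series
$$\nu=\sum\epsilon_j\nu_j,\qquad p=-\sum\epsilon_j\widetilde\Phi_j,\qquad p_0=\sum\epsilon_j(\Phi_j-\widetilde\Phi_j)$$
converge in total variation, in $C(\overline\Omega)$ and in $L_1(\Omega)$, respectively. The support of $\nu$ is $\Sigma$. The function $p_0$ is nonnegative and vanishes outside the guard balls.

If $u\in\mathcal R$ and $z[u]\le q_T^+$ on $X$, then
$$I_0(u)=-\int_\Sigma z[u]\,d\nu+\int_\Omega p_0u\,dx\ \ge\ -\int_\Sigma q_T\,d\nu-\int_\Omega p_0\,dx. \tag{5.1}$$
Equality forces $z[u]=q_T$ on $\Sigma$. By Remark 4.1, equality is attained by all the controls constructed in Theorem 4.1(b) for $\mathcal C_T$. Thus the right side of (5.1) equals $\beta(q_T^+)$.

The strong maximum principle gives $z[-1]<q_T$ on $\Sigma$. By (2.1), it follows that $q_T^+\in\mathcal S$, and so $\beta_0(q_T^+)=\beta(q_T^+)$. Theorem 4.1 and Lemma 5.1 now show that $(P_{q_T^+})$ has an optimal control exactly when $T\in\mathrm{IF}$. ■

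**COROLLARY 5.1** *For the problem of Theorem 5.2 there are Borel maps $u^i:\mathcal S\to\mathcal D$ such that $u^i(q)$, $i=1,2,\dots$, is an m.a.s. for every $q\in\mathcal S$. There is no Borel map $\mathcal S\to\mathcal D$ that returns an optimal control whenever one exists.*

*Proof.* Fix a dense sequence in $\mathcal D$. Let $u^i(q)$ be its first term with $z[u]<q+1/i$ on $X$ and $I_0(u)<\beta(q)+1/i$. This proves the first assertion. For a Borel map as in the second assertion, the set of parameters at which its value is optimal would be Borel. That contradicts Theorem 5.2. ■

**THEOREM 5.3** *Let $n\ge2$ and let $X$ have nonempty interior. There are $p\in L_\infty(\Omega)$, $g\in C(\overline\Omega)$ and a compact set $\mathcal K\subset C(X)$ such that, for Problem $(P'_q)$,*
$$\beta(q)=0,\qquad\beta_0(q)\in\{0,1\}\qquad\text{for all }q\in\mathcal K,$$
*and $\{q\in\mathcal K:\beta_0(q)=0\}$ is complete analytic. In particular, neither the function $\beta_0$ nor the gap set $\{\beta<\beta_0\}$ is Borel.*

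*Proof.* Take $g$ from Theorem 4.1, and put $p=r_{(0)}/|E_1|$, extended by zero. Given $T$, let $T'$ consist of all finite sequences of zeros and all sequences $(1,s)$ with $s\in T$. Define
$$\widehat q_T(x)=\Big(\min_{y\in\Sigma}\big(|q_{T'}(y)-g(y)|+2H|x-y|^\alpha\big)\Big)^2,\qquad\mathcal K=\{\widehat q_T:T\in\mathrm{Tr}\}.$$
The map $T\mapsto\widehat q_T$ is continuous, so $\mathcal K$ is compact. By (2.1), the constraint $(z[u]-g)^2\le\widehat q_T$ on $X$ is equivalent to $|z[u]-g|\le|q_{T'}-g|$ on $\Sigma$.

By Theorem 4.1, the restrictions to $E$ of the admissible relaxed controls form exactly the set $\mathcal C_{T'}$. On this set the cost is the coefficient $x_{(0)}\ge0$, which vanishes at $c=0$. Hence $\beta(\widehat q_T)=0$.

The restrictions of the admissible ordinary controls correspond to the branches of $T'$. The zero branch has cost $1$, and every other branch has cost $0$. Therefore $\beta_0(\widehat q_T)$ equals $0$ for $T\in\mathrm{IF}$ and $1$ otherwise. The set $\{q\in\mathcal K:\beta_0(q)=0\}$ is a continuous image of $\mathrm{IF}$, so it is analytic, and its preimage is $\mathrm{IF}$. ■

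Thus the classical value cannot be obtained from continuous functions of the parameter by pointwise limits of sequences, however often the passage to the limit is repeated.

## 6. The one-dimensional problem

Let $\Omega$ be an interval, and let $X$ and $p$ be arbitrary. For $q\in\mathcal S$, denote by $\mathcal R(q)$ the set of relaxed optimal controls of $(P_q)$. For a pair $q=(q_-,q_+)$, denote by $\mathcal R(q)$ the set of all relaxed controls with $q_-\le z[u]\le q_+$ on $X$.

**THEOREM 6.1** *Let $n=1$. In both cases $\mathcal R(q)$ contains an ordinary control if and only if it is nonempty and*
$$\sup_{u\in\mathcal R(q)}\int_\Omega u^2\,dx=|\Omega|. \tag{6.1}$$
*The parameters with this property form an $F_{\sigma\delta}$ set.*

*Proof.* Necessity is clear. For sufficiency, take a dense sequence $u_j$ in the compact convex set $\mathcal R(q)$, and put $u^*=\sum_{j\ge1}2^{-j}u_j$. Let $N\subset X$ be the closed set where $z[u^*]$ touches a bound. The states of all controls in $\mathcal R(q)$ coincide on $N$. Their second derivatives, and hence the controls, coincide a.e. on $N$. So (6.1) gives $|u^*|=1$ a.e. on $N$.

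Divide $\Omega\setminus N$ into countably many nonoverlapping compact intervals $J$. Take them so short that on $J\cap X$ the state $z[u^*]$ stays farther than $2|J|^2$ from the bounds. By Lyapunov's theorem, we may replace $u^*$ on each $J$ by a function with values $\pm1$ and the same integrals against $1$, $x$ and $p$. This replacement preserves the cost. It changes the state only in $J$, and by at most $2|J|^2$. The resulting ordinary control belongs to $\mathcal R(q)$.

The map $q\mapsto\mathcal R(q)$ has closed graph; in the first case this uses continuity of $\beta$ on $\mathcal S$. The set $\{u\in\mathcal R:\int u^2dx>|\Omega|-1/i\}$ is weak\* open, so it is a countable union of compacta. The parameters for which $\mathcal R(q)$ meets it therefore form an $F_\sigma$ set. Intersecting over $i$ completes the proof. ■

## 7. Illustrative examples

In these examples $n\ge2$ and $X$ has nonempty interior.

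**EXAMPLE 7.1** In Theorem 4.1 let $\mathcal C$ be the set of constants $t\in[-1,1]$. There are ordinary controls with $z[u]=q_{\mathcal C}$ on $\Sigma$, and each of them is identically $1$ or identically $-1$ on $E$. There is also an admissible relaxed control that vanishes on $E$. It is a weak\* limit of ordinary controls whose constraint violation tends to zero, but it is not a limit of exactly admissible ones. Thus a constraint on a null set at a positive distance from $E$ can reduce the choice of the control on $E$ to a single binary decision.

**EXAMPLE 7.2** Let $T$ be the tree of strictly decreasing sequences. It has arbitrarily long members and no infinite branch. Consider the problem of Theorem 5.2 with $q=q_T^+$. The functions $c_s$, $s\in T$, extend to relaxed optimal controls that take the values $\pm1$ outside sets of arbitrarily small measure. Hence (6.1) holds, and yet there is no ordinary optimal control. By Theorem 5.2, no additional Borel condition can turn (6.1) into an exact criterion.

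**EXAMPLE 7.3** Nonuniqueness of relaxed solutions is essential in Theorem 5.2. Add $\int_\Omega z[u]^2dx$ to the cost of $(P_q)$, a term that also occurs in Example 8.1 of Sumin (2000). The relaxed solution is then unique and depends weak\* continuously on $q\in\mathcal S$. Since $\mathcal D$ is a $G_\delta$ subset of $\mathcal R$, the parameters in $\mathcal S$ admitting an optimal control form a $G_\delta$ set. We do not know whether the existence set for the linear problem $(P_q)$ is Borel when $p$ is a negative constant.
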